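# A Devil's Staircase in Optimal Eco-driving Through Equally Spaced Simultaneous Traffic Lights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which green intervals a vehicle should use to cross $N$ intersections without stopping, when the cost is a weighted sum of travel time and squared acceleration. The intersections are equally spaced and their lights switch together, with green fraction $D$. We treat mean speeds between $n$ and $n+1$ road segments per cycle, for an integer $n\ge1/(1-D)$. We assume that an explicit family of speed profiles lies strictly within the vehicle's limits and can be joined from the initial state. We obtain the optimal cost up to an additive constant independent of $N$, and show that the optimal mean speed is a complete devil's staircase in the weighting parameter. When this speed is not an integer and $N$ is large, every optimal solution crosses intersection $i$ in cycle $\lfloor\theta i+\gamma\rfloor$ for some $\theta,\gamma$, apart from boundedly many intersections at each end. We also solve one corridor where the speed limit is active, and find that the staircase collapses.

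## I. Introduction

A vehicle that knows the timing of the signals ahead can adjust its speed so that it never meets a red light. Planning such a trip involves a discrete decision, the green interval to use at each light, and a continuous one, the acceleration profile. Meng and Cassandras treat the resulting ECO-AND (Economical Arrival and Departure) problem for one intersection in [1] and for several in [2]. They derive a piecewise linear acceleration profile and reduce the continuous decision to a parametric optimization. The integers that label the green intervals remain unknowns of that optimization.

These integers are usually found by a rule or a search. Feasible speed ranges are intersected in [3], and a pruned graph of green windows is searched in [4]. A heuristic window selector is combined with analytical trajectories in [5]. Windows and trajectories are optimized together numerically in [6]. Long rows of periodic lights are studied in [7], [8], where a vehicle following a fixed stop-and-go rule shows chaotic or self-similar behavior, but no cost is minimized.

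We ask what the optimal sequence of green intervals looks like on the simplest long road: equal segments and identical lights without offsets, as in the example of [2]. One might expect the vehicle to settle into the same maneuver in every cycle. Under the assumptions of Section III, this fails over a whole range of weights. Every period occurs, and for uncountably many weights no periodic schedule is asymptotically optimal. To our knowledge, the optimal green intervals on arbitrarily long corridors have not been characterized before.

Evenly spread ground states and devil's staircases are classical for lattice gases with convex repulsion [9]–[12]. An exponential interaction is treated in [13], and Lemma 2 below is a version of the argument used in those works. What is new here is the reduction of the eco-driving problem, with its inequality constraints and unrestricted integers, to such a model (Lemmas 1 and 3), and the exact description of its optimal solutions for finite $N$ (Theorem 2).

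## II. Problem Formulation

Let $l$ be the segment length, $T$ the cycle length, and $\rho_t,\rho_u>0$ the weights of time and energy in [2]. We measure distance in units of $l$ and time in units of $T$, and put
$$g=D\in(0,1),\qquad r=1-g,\qquad \rho=\frac{\rho_tT^4}{\rho_ul^2}.$$
Cycle $k$ consists of the green phase $G_k=[k,k+g]$ and the red phase $R_k=(k+g,k+1)$.

**Problem 1 (ECO-AND).** Minimize $J=\rho t_N+\int_0^{t_N}u^2\,dt$ subject to
$$\dot x=v,\quad \dot v=u,\quad x(0)=0,\quad v(0)=v_0,$$
$$0<v_{\min}\le v\le v_{\max},\qquad u_{\min}\le u\le u_{\max},$$
$$x(t_i)=i,\qquad k_i\le t_i\le k_i+g,\qquad i=1,\dots,N,$$
for some integers $k_i\ge0$.

If the problem is feasible, its minimum $J_N^*$ is attained by compactness. Constants in $O(\cdot)$ depend only on the data other than $N$.

For a feasible motion, let $M=\lfloor t_N\rfloor$, $X_k=\lceil x(k)\rceil$ and $\xi_k=X_k-x(k)\ge0$. For $k<M$, the *count* $n_k=X_{k+1}-X_k$ is the number of intersections crossed during $G_k$, with the origin counted as one. No integer lies strictly between $x(k+g)$ and $x(k+1)$, so $x(k+g)\ge X_{k+1}-1$. Therefore
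$$\int_{G_k}v\ge n_k-1+\xi_k,\qquad \int_{R_k}v\le1,\qquad \sum_{k<M}n_k=N+O(1).\tag{1}$$
These constraints involve the fixed switching instants in place of the unknown crossing times.

## III. Main Results

We begin with the constants that describe the solution. Let
$$s=\sqrt{1+\tfrac43gr},\quad q=\frac{s-1}{s+1}<\frac13,\quad A=\frac{6(1+2g)}{g^3s},\quad \kappa=\frac{12}{g^2},$$
$$H_0=A-\frac6{g^3},\qquad H_d=Aq^{|d|}\ \ (d\ne0),\qquad S=\sum_{d\ge1}H_d.$$
Then $H_0+2S=\kappa$. Since $9(1+2g)^2-(3+4g)^2s^2=\frac{32}3g^3(1+2g)$, we also have
$$\delta:=H_0-4S=\frac6{g^3}\Big[\frac{3(1+2g)}s-3-4g\Big]>0.\tag{2}$$
It follows that $c_d:=H_{d-1}-2H_d+H_{d+1}>0$ for all $d\ge1$. Summation by parts gives
$$H_j=\sum_{d\ge1}c_d\,(d-|j|)_+,\qquad \sum_d d\,c_d=H_0,\qquad \sum_d d^2c_d=\kappa.\tag{3}$$
With $\{\cdot\}$ denoting the fractional part, define
$$e(y)=\kappa\,(y-1/r)^2+\sum_{d\ge1}c_d\{dy\}(1-\{dy\}),\tag{4}$$
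$$\rho^+(y)=\sum_{d\ge1}c_d\lfloor dy\rfloor(\lfloor dy\rfloor+1)-\kappa/r^2,\tag{5}$$
and let $\rho^-(y)$ be the left limit of $\rho^+$ at $y$.

The first lemma constructs the candidate profiles.

**Lemma 1.** *Let $(\sigma_k)_{k\in\mathbb Z}$ be bounded, with $z_k:=\sigma_k-1/r\ge0$. There is a unique speed profile $v^\sigma$ satisfying*
$$\int_{G_k}v^\sigma=\sigma_k-1,\qquad\int_{R_k}v^\sigma=1$$
*whose acceleration $u^\sigma$ is bounded, continuous, and linear on each phase. Its jerk is $-\mu_k$ on $G_k$ and $\nu_k$ on $R_k$, and*
$$\mu_k=\sum_jH_{k-j}z_j\ge0,\qquad \nu_k\ge0,\qquad u^\sigma(k)\ge3z_k/g.$$
*The speed, acceleration and jerk at time $t$ are affine in $z$, and the coefficient of $z_j$ is $O(q^{|t-j|})$.*

*Proof.* Suppose the acceleration runs linearly from $U$ to $U'$ on a phase of length $h$ with mean speed $\bar v$. The initial and final speeds are then $\bar v-h(2U+U')/6$ and $\bar v+h(U+2U')/6$.

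The prescribed mean speeds are $1/r+z_k/g$ on $G_k$ and $1/r$ on $R_k$. With $\alpha_k=u^\sigma(k)$ and $\beta_k=-u^\sigma(k+g)$, continuity of the speed is therefore equivalent to
$$2\alpha_k-g\beta_k-r\beta_{k-1}=6z_k/g,\qquad 2\beta_k-g\alpha_k-r\alpha_{k+1}=6z_k/g.\tag{6}$$
This is a fixed-point equation for an order-preserving map that contracts the supremum norm by $1/2$. It has a unique bounded solution, and
$$3z_k/g\le\alpha_k,\beta_k\le 6\sup_jz_j/g.\tag{7}$$
Thus $\mu_k=(\alpha_k+\beta_k)/g$ and $\nu_k=(\beta_k+\alpha_{k+1})/r$ are nonnegative.

Let $(\zeta z)_k=z_{k+1}$ and $\Lambda=2-\zeta-\zeta^{-1}$. Elimination in (6) yields
$$(3+gr\Lambda)\alpha=\tfrac6g(2+g+r\zeta^{-1})z,\qquad (3+gr\Lambda)\beta=\tfrac6g(2+g+r\zeta)z.$$
The inverse of $3+gr\Lambda$ is convolution with $q^{|d|}/(3s)$, which gives the decay estimate. Adding the two equations gives
$$\mu=\frac6{g^3}\big[(3+6g)(3+gr\Lambda)^{-1}-1\big]z,$$
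which is convolution with $H$. ∎

We shall often use the following integration by parts. Let $\tilde u$ be continuous, with slope $-\mu_k$ on $G_k$ and $\nu_k$ on $R_k$. For integers $a<b$ and Lipschitz $w$,
$$\int_a^b\tilde u\,\dot w=[\tilde uw]_a^b+\sum_{a\le k<b}\Big(\mu_k\int_{G_k}w-\nu_k\int_{R_k}w\Big).\tag{8}$$

Now fix an integer $n\ge1/r$ and let $\Sigma=\{n,n+1\}^{\mathbb Z}$. For $\sigma\in\Sigma$, a *tight motion* $x^\sigma$ is an antiderivative of $v^\sigma$ with $x^\sigma(0)\in\mathbb Z$. It is at an intersection at every switching instant, and it covers exactly one segment during each red phase.

**Assumption 1.** The profiles $v^\sigma$, $\sigma\in\Sigma$, satisfy the speed and acceleration limits with a common positive margin.

**Assumption 2.** Some motion from the initial state obeys all the constraints and eventually coincides with a tight motion with $\sigma\equiv n$.

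**Remark 1.** Put $z=n+1-1/r$. Assumption 1 holds if
$$v_{\min}<\frac1r-\frac{rz}g,\qquad \frac ng+z<v_{\max},\qquad \frac{6z}g<\min\{u_{\max},-u_{\min}\}.$$
Indeed, if $0\le\alpha_k,\beta_k\le U$, the speed exceeds its mean by at most $gU/6$ on a green phase, where it is concave. It falls below its mean by at most $rU/6$ on a red phase, where it is convex. By (7) we may take $U=6z/g$.

Write $E_a^b(\sigma)=\int_a^b(u^\sigma)^2$. The next lemma identifies $e(y)$ as the least energy per cycle of a tight motion with mean speed $y$.

**Lemma 2.** *If $\sigma\in\Sigma$ has mean $\bar\sigma$ over $a\le k<b$, then*
$$E_a^b(\sigma)\ge(b-a)e(\bar\sigma)-O(1).$$
*If $\sigma_k=\lfloor(k+1)y\rfloor-\lfloor ky\rfloor$ for all $k\ge a$, then $E_a^b(\sigma)=(b-a)e(y)+O(1)$.*

*Proof.* Taking $w=v^\sigma-1/r$ in (8) gives $E_a^b(\sigma)=\sum_{a\le k<b}\mu_kz_k+O(1)$. Let $Z_{k,d}=\sigma_k+\dots+\sigma_{k+d-1}$. By (3),
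$$E_a^b(\sigma)=\sum_{d\ge1}c_d\sum_{a\le k<b}(Z_{k,d}-d/r)^2+O(1),$$
because the end effects for a given $d$ are $O(d^3)$ and $c_d=O(q^d)$.

For the first claim set $y=\bar\sigma$. Let $\ell_d$ be the affine function that agrees with $(Z-d/r)^2$ at $Z=\lfloor dy\rfloor$ and $Z=\lfloor dy\rfloor+1$. Then $(Z-d/r)^2\ge\ell_d(Z)$ at every integer $Z$, and
$$\ell_d(dy)=d^2(y-1/r)^2+\{dy\}(1-\{dy\}).\tag{9}$$
Since $\sum_kZ_{k,d}=(b-a)dy+O(d^2)$, we get $\sum_k\ell_d(Z_{k,d})=(b-a)\ell_d(dy)+O(d^3)$. Summing over $d$ with weights $c_d$ proves the first claim.

In the second case every $Z_{k,d}$ equals $\lfloor dy\rfloor$ or $\lfloor dy\rfloor+1$, so the same computation holds with equality. ∎

A feasible motion need not be tight, and its counts need not lie in $\{n,n+1\}$. We compare it with the tight motion of its *rounded counts*: $\sigma_k$ is the element of $\{n,n+1\}$ nearest to $n_k$ for $0\le k<M$, and $\sigma_k=n$ otherwise. Put
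$$\mu_*=\kappa(n-1/r),\qquad p^-=2\mu_*+H_0,\qquad p^+=p^-+4S.$$

**Lemma 3.** *Let a feasible motion have rounded counts $\sigma$. For $p\in[p^-,p^+]$ and integers $0\le a<b\le M$,*
$$\int_a^bu^2\ge E_a^b(\sigma)+\sum_{a\le k<b}\big[p(n_k-\sigma_k)+\delta|n_k-\sigma_k|\big]+\int_a^b(u-u^\sigma)^2+2\big[u^\sigma(v-v^\sigma)\big]_a^b.$$

*Proof.* Let $w=v-v^\sigma$. By (1), $\int_{G_k}w\ge n_k-\sigma_k$ and $\int_{R_k}w\le0$. Expand $u^2=(u^\sigma+\dot w)^2$ and apply (8). Since $\mu_k,\nu_k\ge0$, we obtain the stated inequality with the summand replaced by $2\mu_k(n_k-\sigma_k)$. It remains to compare the two summands, using (2).

*Case I: $n_k>\sigma_k$.* Then $\sigma_k=n+1$, so $\mu_k\ge\mu_*+H_0$. Hence $2\mu_k\ge p^++\delta\ge p+\delta$.

*Case II: $n_k<\sigma_k$.* Then $\sigma_k=n$, so $\mu_k\le\mu_*+2S$. Hence $2\mu_k\le p^--\delta\le p-\delta$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold for an integer $n\ge1/r$, and let $\rho^+(n)\le\rho\le\rho^-(n+1)$. There is a unique $\omega=\omega(\rho)\in[n,n+1]$ with $\rho^-(\omega)\le\rho\le\rho^+(\omega)$, and it has the following properties.*

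*(a) The optimal cost is*
$$J_N^*=\frac{\rho+e(\omega)}{\omega}\,N+O(1),$$
*and $N/t_N\to\omega$ along any sequence of optimal solutions. A single motion, independent of $N$, has cost $J_N^*+O(1)$. It is eventually tight, with counts $\lfloor(k+1)\omega\rfloor-\lfloor k\omega\rfloor$.*

*(b) The function $\omega(\rho)$ is continuous, nondecreasing and onto $[n,n+1]$. It takes each rational value $P/Q\in(n,n+1)$, in lowest terms, on an interval of length $2P\sum_{j\ge1}jc_{jQ}$. The weights with irrational $\omega$ form an uncountable set of Hausdorff dimension zero.*

*Proof.* We start with (b). On $[n,n+1]$, the series (5) is a uniformly convergent sum of nondecreasing step functions. Its $d$-th term jumps by $2c_d\,dy$ wherever $dy$ is an integer. Hence $\rho^+$ is a strictly increasing pure jump function, with a jump of the stated size at each rational. Its generalized inverse $\omega$ is therefore well defined, continuous and onto.

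Removing the plateaus with $Q\le Q_0$ leaves at most $Q_0^2$ intervals, of total length at most $2(n+1)\sum_{d>Q_0}d^2c_d$. This is exponentially small in $Q_0$, which gives dimension zero.

For (a), formula (9) expresses $e$ as a positive combination of convex piecewise linear functions, with a corner at every rational. So $e$ is strictly convex. Termwise differentiation and (3) give
$$\rho^\pm(y)=y\,e'(y\pm)-e(y),\qquad e'(n+)=p^-,\qquad e'((n+1)-)=p^+.$$
Hence $p=(\rho+e(\omega))/\omega$ is a subgradient of $e$ at $\omega$ and lies in $[p^-,p^+]$. It follows that
$$\Psi(y):=\rho+e(y)-py\ge0,$$
with equality only at $y=\omega$.

Take any feasible motion and any interval $I$ of cycles in $[0,M)$, and let $\bar\sigma_I$ be the mean rounded count on $I$. Apply Lemma 3 on $[0,M]$. Then apply Lemma 2 to $I$ and to the at most two remaining intervals. With (1), this yields
$$J\ge pN+|I|\,\Psi(\bar\sigma_I)+\delta\sum_{k<M}|n_k-\sigma_k|+\int_0^M(u-u^\sigma)^2-O(1).\tag{10}$$
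In particular $J_N^*\ge pN-O(1)$.

For the upper bound, suppose the motion of Assumption 2 is tight from the integer time $m$ on. Let $\tau_k=n$ for $k<m+L$, and $\tau_k=\lfloor(k+1)\omega\rfloor-\lfloor k\omega\rfloor$ afterwards. At time $m$ the speed of that motion differs from $v^\tau(m)$ by $O(q^L)$. For a large fixed $L$, a cubic correction on $G_m$ joins it to $x^\tau$ within the margin of Assumption 1. The resulting motion has $t_N=N/\omega+O(1)$, so by Lemma 2 it costs $pN+O(1)$.

Finally, (10) with $I=[0,M)$ shows that $\Psi(\bar\sigma_I)\to0$ and $N=M\bar\sigma_I+O(1)$ for optimal solutions. Thus $N/t_N\to\omega$. ∎

**Remark 2.** By (10), a motion with eventually periodic counts can cost $pN+o(N)$ only if its mean count is $\omega$. Its period must therefore be a multiple of $Q$ cycles when $\omega=P/Q$. No such motion exists when $\omega$ is irrational.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

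*(i) If $n=1/r$, Theorem 1(a) also holds for $0<\rho<\rho^+(n)$, with $\omega=n$.*

*(ii) If $gv_{\max}<n+1$, it also holds for $\rho>\rho^-(n+1)$, with $\omega=n+1$.*

*Proof.* The upper bounds are obtained as before. Let $E$ be the energy of a feasible motion.

(i) Here $e(n)=0$. With $\rho_0=\rho^+(n)$, write
$$J=\frac{\rho}{\rho_0}(\rho_0t_N+E)+\Big(1-\frac{\rho}{\rho_0}\Big)E.$$
The first term is at least $\rho N/n-O(1)$ by Theorem 1. Hence an optimal solution has $E=O(1)$ and $t_N=N/n+O(1)$.

(ii) Now (1) forces $n_k\le n+1$, so $t_N\ge N/(n+1)-O(1)$. With $\rho_1=\rho^-(n+1)$, write $J=(\rho_1t_N+E)+(\rho-\rho_1)t_N$ and apply Theorem 1 to the first term. This gives the lower bound, and also $t_N=N/(n+1)+O(1)$ at an optimum. ∎

## IV. Parametric Optimization

Theorem 1 allows an error of order one, whereas two schedules may differ in cost by an exponentially small amount. We now describe the exact optimal solutions. Away from the two ends of the road, two real parameters determine all the integers $k_i$.

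**Theorem 2.** *Let Assumptions 1 and 2 hold for an integer $n\ge1/r$, and let $\rho^+(n)<\rho<\rho^-(n+1)$. There is a constant $K$ such that, for all large $N$, every optimal solution of Problem 1 satisfies*
$$k_i=\lfloor\theta i+\gamma\rfloor,\qquad K\le i\le N-K,$$
*for some real $\theta,\gamma$. Between intersections $K$ and $N-K$, the vehicle is at an intersection at every switching instant, and its acceleration is linear on each phase.*

*Proof.* Let $x$ be optimal, with rounded counts $\sigma$. We fix a small $\varepsilon>0$ and a large integer $L$, and then take $N$ large. The constants in $O(\cdot)$ below do not depend on $\varepsilon$ or $L$.

*Step 1: Choice of the ends.* By Theorem 1, each of the three nonnegative terms following $pN$ in (10) is $O(1)$. Since $n<\omega<n+1$, both $\Psi(n)$ and $\Psi(n+1)$ are positive. Hence the runs of equal entries of $\sigma$ in $[0,M)$ have bounded length.

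Call a cycle $k<M$ *regular* if $n_k=\sigma_k=n+1$ and $\int_k^{k+1}(u-u^\sigma)^2\le\varepsilon^2$. Let $a$ and $b$ be the first and last regular cycles. Then $a$ and $M-b$ are $O(\varepsilon^{-2})$.

On a regular cycle, $w=v-v^\sigma$ satisfies $\int_{G_k}w\ge\xi_k\ge0$ and $\int_{R_k}w\le0$. So $w$ has a zero there, and $|w|\le\varepsilon$ throughout the cycle. Consequently
$$|v(k)-v^\sigma(k)|\le\varepsilon,\qquad 0\le\xi_k\le\varepsilon\qquad(k=a,b).\tag{11}$$

*Step 2: Competing motions.* Call $\tau\in\Sigma$ a *replacement* if it agrees with $\sigma$ outside $[a+L,b-L)$ and $\sum_{a\le k<b}\tau_k=X_b-X_a$. Normalize $x^\tau(a)=X_a$, so that $x^\tau(b)=X_b$.

Let $\varphi$ be the $C^2$ cubic spline on $[a,b]$ with knots at the switching instants that vanishes at the interior knots and makes $y^\tau=x^\tau+\varphi$ match the position and speed of $x$ at $a$ and $b$. Its second derivatives at the knots solve the standard tridiagonal system, in which each diagonal entry is twice the sum of the other entries in its row. Thus $\varphi$ and its first three derivatives are bounded by a constant times its end data, uniformly in $b-a$.

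By (11) and Lemma 1, these data are $O(\varepsilon+q^L)$. So $y^\tau$ respects the limits, and it crosses no intersection during a red phase. Substituting it for $x$ on $[a,b]$ leaves $t_N$ unchanged. Optimality and integration by parts give
$$\int_a^bu^2\le\int_a^b(\ddot y^\tau)^2=E_a^b(\tau)+\Gamma(\tau),\tag{12}$$
$$\Gamma(\tau)=\big[(2u^\tau+\ddot\varphi)\dot\varphi-(2\dot u^\tau+\dddot\varphi)\varphi\big]_a^b=O(\varepsilon+q^L),$$
where derivatives at the ends are one-sided.

Suppose $\tau$ and $\sigma$ differ only at distance at least $L'$ from $a$ and $b$. Applying (8) to $u^\tau+u^\sigma$ and $v^\tau-v^\sigma$ gives
$$E_a^b(\tau)-E_a^b(\sigma)=\mathcal D+O(q^{L'}),\tag{13}$$
$$\mathcal D=\sum_k(\mu_k^\tau+\mu_k^\sigma)(\tau_k-\sigma_k)=\sum_{j,k}H_{j-k}\big(z_j^\tau z_k^\tau-z_j^\sigma z_k^\sigma\big).$$
If $\sigma$ is itself a replacement, then also $\Gamma(\tau)-\Gamma(\sigma)=O(q^{L'})$, since $\varphi$ is linear in its end data.

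*Step 3: The counts on $[a,b)$ are $n$ or $n+1$.* Let $\Delta=\sum_{a\le k<b}(n_k-\sigma_k)=O(1)$. Since runs are bounded, we can form a replacement $\tau$ by raising $\Delta$ entries of $\sigma$ if $\Delta\ge0$, or by lowering $|\Delta|$ entries if $\Delta<0$.

Make these changes one at a time. Each raise adds $2\mu_k+H_0\le p^+$ to $\mathcal D$, and each lowering subtracts $2\mu_k-H_0\ge p^-$. Hence $\mathcal D\le p'\Delta$ for one of $p'=p^\pm$. Lemma 3 with $p'$, together with (11)–(13), now gives
$$\delta\sum_{a\le k<b}|n_k-\sigma_k|\le O(\varepsilon+q^L).$$
The sum is an integer, so it is zero. In particular, $\sigma$ is a replacement.

*Step 4: The motion equals $y^\sigma$ on $[a,b]$.* The mean speed of $y^\sigma$ is at least $1/r$ on each green phase and at most $1/r$ on each red phase. So $\alpha_k'=\ddot y^\sigma(k)$ and $\beta_k'=-\ddot y^\sigma(k+g)$ satisfy (6) at the interior knots, with nonnegative right-hand sides.

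Since $\sigma_a=\sigma_b=n+1$, the end values $\alpha_a',\alpha_b'$ are at least $3/g-O(\varepsilon+q^L)>0$. If the smallest of all the $\alpha'_k,\beta'_k$ were negative, it would occur at an interior knot. By (6) it would then be at least half of itself, which is impossible. Thus the jerk of $y^\sigma$ is nonpositive on green phases and nonnegative on red phases.

By (1), $w=v-\dot y^\sigma$ has $\int_{G_k}w\ge0$ and $\int_{R_k}w\le0$, and it vanishes at $a$ and $b$. Then (8) gives
$$\int_a^bu^2\ge\int_a^b(\ddot y^\sigma)^2+\int_a^b\dot w^2.$$
Comparison with (12) shows that $x=y^\sigma$. This proves the last sentence of the theorem.

*Step 5: The counts are balanced.* Write $0$ for $n$ and $1$ for $n+1$. We claim that the sums of any two equally long blocks of $\sigma$ in $[a+L,b-L)$ differ by at most one.

Suppose not, and take a shortest offending pair. We recall its standard form [14]. The blocks are disjoint, since deleting an overlap would give a shorter pair. Cut both at the same interior place. The two resulting differences are at most one and add up to at least two, so both equal one. Hence the blocks are $1\pi1$ and $0\pi0$ for a word $\pi$ of some length $m\ge0$.

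Next compare a proper prefix of either block with the equally long suffix of the other. Minimality shows that each prefix of $\pi$ has the same sum as its suffix of that length. So $\pi$ is a palindrome.

Let $i$ be the last position of the earlier block and $j$ the first position of the later one. Form the replacement $\tau$ by reversing $\sigma_i,\dots,\sigma_j$. Put
$$F^-=\sum_{d\ge1}q^dz_{i-d},\quad F^+=\sum_{d\ge1}q^dz_{j+d},\quad B^-=\sum_{k=i}^jq^{k-i}z_k,\quad B^+=\sum_{k=i}^jq^{j-k}z_k.$$
The reversal preserves the interactions within $[i,j]$ and exchanges $B^-$ with $B^+$. Therefore
$$\mathcal D=-2A\,(F^--F^+)(B^--B^+).$$

Both differences are power series in $q$ with coefficients in $\{-1,0,1\}$. Since $\pi$ is a palindrome, their leading terms are $\pm q^{m+1}$ and $\pm1$, with the same sign. As $q<1/3$, each difference has the sign and at least half the size of its leading term. Thus $\mathcal D\le-Aq^{m+1}/2$.

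The reversed segment is at distance at least $L+m$ from $a$ and $b$. By Steps 2 and 4,
$$0\le\int_a^b(\ddot y^\tau)^2-\int_a^bu^2\le q^m\big[-Aq/2+O(q^L)\big].$$
For large $L$ this is a contradiction, whatever the value of $m$.

*Step 6: The green intervals.* Every finite balanced binary word is the difference sequence of $\lfloor yk+\gamma'\rfloor$ on an interval of integers, for some real $y,\gamma'$ [14, Theorem 2.1.13 and Proposition 2.1.17]. After adding $n$ to the slope and adjusting $\gamma'$, we have $X_k=\lfloor yk+\gamma'\rfloor$ for $a+L\le k\le b-L$.

Intersection $i$ is crossed in the cycle $k$ with $X_k\le i<X_{k+1}$. Hence
$$k_i=\Big\lceil\frac{i+1-\gamma'}y\Big\rceil-1,\qquad X_{a+L}\le i<X_{b-L}.$$
On this finite range the right-hand side equals $\lfloor\theta i+\gamma\rfloor$, with $\theta=1/y$ and $\gamma$ slightly below $(1-\gamma')/y$. Both $X_{a+L}$ and $N-X_{b-L}$ are bounded independently of $N$, which provides $K$. ∎

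**Remark 3.** Under Assumptions 1 and 2, exponentially many sequences $(k_i)$ are feasible. There are only $O(N^3)$ balanced words of length $N$ [15], and $v\ge v_{\min}$ leaves boundedly many choices at the two ends. Theorem 2 therefore confines the optimal sequence to a list of $O(N^3)$ candidates. By Theorem 1, $\theta\to1/\omega$ as $N\to\infty$.

## V. Extension to a Case with an Active Speed Limit

Assumption 1 fails on the corridor simulated in [2], where $l=200$ m, $T=40$ s, $D=1/2$, the speed lies in $[2.78,20]$ m/s and the acceleration in $[-2.9,2.5]$ m/s². In our units,
$$g=r=\tfrac12,\qquad 0.556\le v\le4,\qquad -23.2\le u\le20.$$
We extend this corridor to $N$ lights and take $v_0=2$, that is, 10 m/s.

Let $W_1$ be the least energy needed to cover one segment during a red phase, within the limits, with speed $4$ at both ends. Braking, cruising and accelerating with $|u|\le20$ achieves this, so $W_1$ is finite. With $\eta=2-\sqrt3$, put
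$$W_d=32\sqrt3\,\frac{1+\eta^{2d-1}}{1-\eta^{2d-1}},\qquad d\ge2.$$

**Theorem 3.** *On this corridor, for every $\rho>0$,*
$$J_N^*=p(\rho)N+O(1),\qquad p(\rho)=\min\Big\{\frac\rho2,\ \inf_{d\ge1}\frac{\rho d+W_d}{2d+1}\Big\}.$$
*For all but countably many $\rho$, the optimal mean speed $N/t_N$ tends to $2$ or to $2+1/d$ for an integer $d\ge1$.*

*Proof.* By (1), $n_k\le3$. Call a cycle *fast* if $n_k=3$. Its green phase must be driven at speed $4$, starting and ending at intersections.

Suppose two successive fast cycles are $d$ apart. On the $2d-1$ phases between their green phases, consider the profile with mean speed $2$ on each phase and piecewise linear acceleration with knot values $(-1)^{j+1}U_j$, where
$$U_j=8\sqrt3\,\frac{\eta^j+\eta^{2d-1-j}}{1-\eta^{2d-1}},\qquad 0\le j\le2d-1.$$
We have $4U_j=U_{j-1}+U_{j+1}$ and $2U_0-U_1=24$. By the formulas in the proof of Lemma 1, the speed is therefore continuous and equals $4$ at both ends. Integration by parts shows that the energy is $4U_0$.

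For $d=1$ this profile is the unconstrained minimizer, so $W_1\ge96$. For $d\ge2$ its energy is $W_d$. In that case $U_0\le14.4$, and the interior $U_j$ are at most $U_1=2U_0-24\le4.8$. By the bounds in Remark 1, the speed stays in $[0.8,4]$, so the profile is feasible. On its green phases, $0\le\mu_k\le19.2$.

The intermediate counts of any feasible motion are at most $2$. The expansion used in Lemma 3 then bounds its energy between the two fast green phases from below by
$$W_d-38.4\sum(2-n_k),$$
where the sum runs over the intermediate cycles.

If $\rho\ge64\sqrt3$, then $p\ge32\sqrt3>38.4$. So the $d$ cycles from one fast cycle up to the next cost at least $p\,[2d+1-\sum(2-n_k)]$, which is $p$ times the number of intersections they cross. Each cycle before the first fast cycle or after the last costs at least $\rho\ge pn_k$. Hence $J\ge pN-O(1)$. For $\rho<64\sqrt3$ we have $p=\rho/2$, and the bound follows by scaling as in Corollary 1(i).

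The rate $\rho/2$ is attained by cruising at speed $2$. The rate $(\rho d+W_d)/(2d+1)$ is attained by alternating a fast green phase with the feasible profile of energy $W_d$. The first fast green phase is reached from cruising through one red phase in which $u$ rises linearly from $-8$ to $16$. These rates tend to $\rho/2$ as $d\to\infty$, so one of these motions attains $p$.

Finally, $J_N^*(\rho')\le J_N^*(\rho)+(\rho'-\rho)t_N$. Every limit point of $t_N/N$ is thus a supergradient of the concave function $p$ at $\rho$. Wherever $p$ is differentiable, this supergradient is $1/2$ or $d/(2d+1)$. ∎

Assumption 1 therefore cannot simply be dropped from Theorem 1. A green phase driven entirely at the speed limit decouples the motion before it from the motion after it.

## VI. Numerical Example

We keep the segment length, green fraction and limits of [2], and lengthen the cycle to 54 s. The normalized limits are approximately $0.75\le v\le5.4$ and $-42.3\le u\le36.4$.

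For $n=2$, the bounds of Remark 1 are $1\le v\le5$ and $|u|\le12$, so Assumption 1 holds. Assumption 2 holds for every permitted $v_0$: use $v=2+(v_0-2)(1-8t+12t^2)$ on $G_0$ and cruise afterwards. Both parts of Corollary 1 apply, so the optimal long-run cost and speed are known for every $\rho>0$.

Here $q=7-4\sqrt3$, $A=48\sqrt3$ and $\kappa=48$. Table I lists the widest plateaus, evaluated from (5).

**Table I. Optimal long-run schedules**

| Weight $\rho$ | $\omega$ | Repeated counts | Mean speed (m/s) |
|---|---|---|---|
| up to 70.28 | 2 | 2 | 7.41 |
| 70.80 to 75.97 | 7/3 | 2, 2, 3 | 8.64 |
| 76.02 to 127.98 | 5/2 | 2, 3 | 9.26 |
| 128.03 to 133.94 | 8/3 | 2, 3, 3 | 9.88 |
| from 134.58 | 3 | 3 | 11.11 |

Every other speed between 2 and 3 occurs in the gaps of the table. The order of the counts also matters. Alternating 2 and 3 uses energy $e(5/2)=18$ per cycle, while long runs of each use $(e(2)+e(3))/2=24$. The optimal order thus saves 25% of the energy at the same mean speed.

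## VII. Conclusions

We have determined the optimal green intervals on a long uniform corridor with simultaneous signals. In the stated range of weights and under Assumptions 1 and 2, the optimal mean speed is an explicit complete devil's staircase. At non-integer mean speeds, the green intervals of every optimal solution follow a digital straight line away from the ends of the road. On the corridor of [2], the active speed limit leaves only the plateaus $2$ and $2+1/d$. The analysis does not cover signal offsets, active limits in general, or mean speeds below $\lceil1/r\rceil$ when $1/r$ is not an integer.
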